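\documentclass[reqno, 11pt, a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm, mathtools, enumerate}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue, urlcolor=blue]{hyperref}
\usepackage[text={40pc,650pt},centering]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bmm}{\mathbf{m}}
\newcommand{\ba}{\boldsymbol{\alpha}}
\newcommand{\bmu}{\boldsymbol{\mu}}
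\newcommand{\one}{\mathbf{1}}

\begin{document}

\title[Phases of the multispecies Curie-Weiss model]{Finiteness and classification of the phases of the multispecies Curie-Weiss model with bounded spins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the Curie-Weiss model with finitely many species, an arbitrary symmetric interaction matrix, and scalar spins with arbitrary non-degenerate priors on $[-1,1]$. We prove that, for every value of the parameters, all real and complex solutions of the mean-field equations are isolated. Hence the model has finitely many phases, and the free energy functional has finite Milnor number at each of them. This is the only restriction: for any fixed prior, every finite list of types of analytic minima with finite Milnor number occurs as the list of phases of a model with sufficiently many species. When the species sizes are proportional to the volume up to bounded errors, we deduce the leading asymptotics of the partition function and of the law of the magnetization, with no hypothesis on the maximizers. The main proof runs a Brownian motion on a hypothetical complex curve of solutions and shows that it is trapped by the zeros of the Laplace transforms of the priors.
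\end{abstract}

\maketitle

\section{Introduction}

The equilibrium theory of the Curie-Weiss model with one species was completed by Ellis, Newman and Rosen \cite{EN,ENR}. It rests on two facts, valid for every bounded spin distribution. The free energy functional has finitely many global optimizers, the phases of the model, and near each of them it behaves like $w^{2k}$ for some integer $k$. These integers determine the size and the law of the fluctuations. Both facts are immediate, because the functional is an analytic function of one variable.

With $K\geq2$ species the functional depends on $K$ variables, and analyticity no longer excludes a curve of optimizers. A circle of phases does appear for mean-field plane rotators, and in the Hopfield model with two Gaussian patterns \cite{BEN}, which has a continuum of species. The multispecies model has therefore been studied under additional hypotheses. The two-species free energy was computed in \cite{GC}. Fedele and Contucci \cite{FC} obtained limit theorems for Ising spins, a positive definite interaction and optimizers of homogeneous type. High-temperature regimes and particular critical or two-species models are treated in \cite{GT,LS,KLSS,KT}. Camilli, Mingione and Osabutey \cite{CMO} set out to study the model with an arbitrary prior on $[-1,1]$ and an arbitrary symmetric interaction matrix. They found the pressure in this generality. Their limit theorems concern Ising spins and assume that there are finitely many optimizers, all non-degenerate. By Sard's theorem this assumption holds for almost every external field, but that says nothing about a prescribed field, and critical points belong to the exceptional set.

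Here we find what replaces the two facts above, in the generality of \cite{CMO}. Our main result, Theorem \ref{thm:finite}, states that the solutions of the mean-field equations are always isolated, even in $\CC^K$. So the number of phases is finite, and each phase is a singularity with finite Milnor number. Theorem \ref{thm:class} is the converse: if $K$ is allowed to be large, every finite list of such minima occurs. The possible local behaviors of the free energy thus depend neither on the prior nor on the convexity of the interaction. Theorem \ref{thm:limit} draws the probabilistic consequences, for species sizes $N_p=\alpha_pN+\mathcal O(1)$.

The closest earlier results on finiteness are the following. For Ising spins and a positive definite interaction, finiteness of the set of global optimizers is stated in \cite[Lemma 2]{FC}. Wang \cite{Wang} recently used Ax's transcendence theorem \cite{Ax} to prove that a finite homoscedastic Gaussian mixture has finitely many critical points; see \cite{Okuno,AR} for general finite mixtures. The same argument applies to our equations when the priors have finite support, since they are then rational in finitely many exponentials, and we do not regard that case as the new part of Theorem \ref{thm:finite}. Watanabe \cite{Wat} proved finiteness for binary belief propagation, whose equations are algebraic. The Laplace transform of a general prior satisfies no algebraic differential equation, so these methods are not available for it.

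We use only the growth of the Laplace transform and the fact that it has infinitely many complex zeros. The solutions of the mean-field equations are the critical points of a function which vanishes on an infinite arrangement of hyperplanes, so the problem is a transcendental relative of the one studied by Varchenko \cite{Var} and Orlik and Terao \cite{OT} for finite arrangements. The use of Brownian motion in value distribution theory goes back to Davis \cite{Davis}, and our choice of scales is a variant of the classical method of P\'olya peaks. The proof of Theorem \ref{thm:class} adapts the Fourier proof of the density of ridge functions \cite{Fun,Pin} to positive weights and one-sided approximation.

Section \ref{sec:model} defines the model and the type of a phase. Section \ref{sec:results} states the three theorems, Section \ref{sec:proofs} proves them, and Section \ref{sec:concl} lists some open questions. Estimates on entire functions and two approximation lemmas are collected in the appendices.

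\section{Model Description and Definitions}\label{sec:model}

We follow the notation of \cite{CMO}, except that each species may have its own prior. By a \emph{prior} we always mean a probability measure on $[-1,1]$ that is not a point mass. Fix $K\geq1$, priors $\rho_1,\dots,\rho_K$, a real symmetric $K\times K$ matrix $\bJ$ and a vector $\bh\in\R^K$. The set $\{1,\dots,N\}$ is split into species $\Lambda_1,\dots,\Lambda_K$ of sizes $N_p$, with $N_p/N\to\alpha_p>0$. The magnetization vector $\bmm_N=(m_p)_{p\leq K}$ and the Hamiltonian are
\[
m_p=\frac1{N_p}\sum_{i\in\Lambda_p}\sigma_i,\qquad
H_N(\sigma)=-\frac1{2N}\sum_{p,l=1}^KJ_{pl}N_pN_lm_pm_l-\sum_{p=1}^Kh_pN_pm_p .
\]
The Boltzmann-Gibbs measure is
\[
\mathcal G_N(d\sigma)=Z_N^{-1}e^{-H_N(\sigma)}\prod_{p=1}^K\prod_{i\in\Lambda_p}\rho_p(d\sigma_i),
\]
where $Z_N$ is the partition function. Put $\ba=\operatorname{diag}(\alpha_p)$, $\Delta=\ba\bJ\ba$, $\tilde\bh=\ba\bh$, and
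\[
M_p(y)=\int e^{sy}\rho_p(ds),\qquad \phi_p=\log M_p,\qquad I_p(x)=\sup_{y\in\R}\{xy-\phi_p(y)\}.
\]
The function $M_p$ is entire, so $\phi_p'=M_p'/M_p$ is meromorphic on $\CC$. The function $I_p$ is infinite outside the convex hull of the support of $\rho_p$. In the interior of this interval it is analytic, and $I_p'=(\phi_p')^{-1}$ diverges at both endpoints. Define
\begin{equation}\label{eq:f}
f(\bx)=\frac12(\bx,\Delta\bx)+(\tilde\bh,\bx)-\sum_{p=1}^K\alpha_pI_p(x_p),\qquad f^*=\max f,
\end{equation}
and let $\mathcal D$ be the interior of $\{f>-\infty\}$. By the theorems of Cram\'er and Varadhan \cite{DZ}, $N^{-1}\log Z_N\to f^*$, and a closed set containing no maximizer of $f$ has exponentially small probability under the law of $\bmm_N$.

\begin{defn}
A \emph{phase} of the model is a global maximizer of $f$.
\end{defn}

Since $I_p'$ diverges at the endpoints, the phases lie in $\mathcal D$. The critical points of $f$ in $\mathcal D$ are the real solutions of the \emph{mean-field equations}
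\begin{equation}\label{eq:MFE}
x_p=\phi_p'\Big(h_p+\sum_{l=1}^KJ_{pl}\alpha_lx_l\Big),\qquad p=1,\dots,K.
\end{equation}

\begin{defn}\label{def:type}
An \emph{analytic minimum} is the germ of a real analytic function $P\geq0$ at a point of some $\R^d$ where $P$ vanishes. Two analytic minima have the same \emph{type} if, after adding to each a sum of squares of new variables, they differ by a positive constant factor and a real analytic change of coordinates. A type has \emph{finite Milnor number} if the base point is an isolated critical point of the holomorphic extension of $P$. The type of a phase $\bmu$ is the type of $f^*-f$ at $\bmu$.
\end{defn}

Non-degenerate phases are those of type $w^2$. The phases of the one-species model have type $w^{2k}$.

\section{Main Results}\label{sec:results}

\subsection{Finiteness of the number of phases}
No sign, rank or genericity condition is imposed in the following statement.

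\begin{thm}\label{thm:finite}
For any priors $\rho_1,\dots,\rho_K$, any $\alpha_p>0$, any real symmetric $\bJ$ and any $\bh\in\R^K$, every solution of \eqref{eq:MFE} in $\CC^K$ is isolated. In particular $f$ has finitely many critical points, the model has finitely many phases, and the type of each phase has finite Milnor number. For fixed priors, the number of critical points is bounded when $(\ba,\bJ,\bh)$ ranges over a compact set of such parameters.
\end{thm}

Some assumption on the spins is needed: for a standard Gaussian spin with $K=1$, $J=1$ and $h=0$, every $x$ solves \eqref{eq:MFE}. Remark \ref{rem:unbounded} describes the unbounded spins covered by our proof.

\subsection{Classification of the phases}
Theorem \ref{thm:finite} gives all the restrictions on the types of the phases.

\begin{thm}\label{thm:class}
Fix a prior $\rho$. A nonempty list of types, with repetitions allowed, is the list of the types of the phases of some model with $\rho_1=\dots=\rho_K=\rho$, for some $K$, if and only if the list is finite and each of its members has finite Milnor number. The model can then be chosen with $\alpha_p=1/K$ and $\bJ$ positive semi-definite.
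\end{thm}

For example, $w_1^2w_2^2+w_1^6+w_2^6$ is the type of a phase for every prior. The type $(w_1^2+w_2^2)^2$ of critical plane rotators never occurs, although it is a strict minimum, because its complex critical set contains the lines $w_2=\pm iw_1$.

\subsection{Limit theorems without assumptions on the maximizers}
Let $\bmu^1,\dots,\bmu^n$ be the phases and put $\by^i=\bh+\bJ\ba\bmu^i$. Choose disjoint closed balls $A_i\subset\mathcal D$ of positive radius centered at the $\bmu^i$.

\begin{thm}\label{thm:limit}
In the setting of Theorem \ref{thm:finite}, assume that $\delta_{N,p}=N_p-\alpha_pN$ is bounded. There are constants $C_i>0$, rationals $a_i\geq0$ and integers $b_i\geq0$, where $(a_i,b_i)$ depends only on the type of $\bmu^i$, such that the weights
\[
w_{N,i}=C_iN^{a_i}(\log N)^{b_i}\exp\Big(\sum_{p=1}^K\delta_{N,p}\phi_p(y^i_p)\Big)
\]
satisfy, as $N\to\infty$,
\[
Z_N\sim e^{Nf^*}\sum_{j=1}^nw_{N,j},\qquad
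\mathcal G_N(\bmm_N\in A_i)\sim\frac{w_{N,i}}{\sum_jw_{N,j}}.
\]
Moreover, conditionally on $\bmm_N\in A_i$, one can couple $\bmm_N$ with a random vector $\mathbf X_N^i$ of density proportional to $e^{Nf}\one_{A_i}$ in such a way that $\sqrt N(\bmm_N-\mathbf X_N^i)\to0$ in probability.
\end{thm}

In particular, along any sequence on which the $\delta_{N,p}$ converge, the law of $\bmm_N$ converges to a finite mixture of point masses. At a non-degenerate phase the coupling shows that $\sqrt N(\bmm_N-\bmu^i)$ is conditionally asymptotically centered Gaussian, with covariance the inverse of the Hessian of $-f$. This extends the central limit theorems of \cite{CMO} to all priors when $\delta_{N,p}$ is bounded. For Ising spins, \cite{CMO} also allows $\delta_{N,p}$ of order up to $\sqrt N$, which we do not treat.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:finite}}
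In this subsection $|\cdot|$ is the maximum norm, $(\cdot,\cdot)$ is the complex bilinear pairing, $\DD$ is the open unit disc, and $v_S=(v_p)_{p\in S}$. We prove a more general statement about entire functions.

\begin{prop}\label{prop:main}
Let $M_1,\dots,M_K$ be entire functions of finite order, each with $M_p(0)=1$ and with infinitely many zeros. Put $g_p=M_p'/M_p$ and $\mathbf g(\by)=(g_p(y_p))_{p\leq K}$. Let $\alpha_p>0$, let $\bJ$ be a complex symmetric matrix and let $\bh\in\CC^K$. Then the solutions $\by\in\CC^K$ of
\begin{equation}\label{eq:y}
\by=\bh+\bJ\ba\,\mathbf g(\by),\qquad \prod_{p=1}^KM_p(y_p)\neq0,
\end{equation}
are isolated.
\end{prop}

\begin{rem}\label{rem:invertible}
For invertible $\bJ$ there is a short proof, which shows the role of the zeros. Let $P_p$ be a polynomial of degree $K+1$ whose roots are distinct zeros of $M_p$. Since $g_p$ has a pole at each root,
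\[
|P_p(y)|^{-1}\leq C(1+|g_p(y)|)(1+|y|)^{-K-1}.
\]
On the solution set $|\mathbf g(\by)|\leq C(1+|\by|)$. Hence this set is a closed analytic subset of $\CC^K$, on which the zero-free holomorphic function $\prod_pP_p(y_p)^{-1}$ tends to $0$ at infinity. By the maximum principle it has no component of positive dimension.

If $\bJ$ is singular, as it typically is for random-field and Hopfield models, arbitrarily large values of different $g_p(y_p)$ can cancel in \eqref{eq:y}. Moreover, we have no control on the clustering of the zeros. The argument below deals with both difficulties and does not use this remark.
\end{rem}

We need two standard facts. First, if $W\subset\CC^G$ is a linear subspace, with $G$ finite, there is $C$ such that
\begin{equation}\label{eq:lift}
\text{for all $S\subset G$ and $v\in W$ there is $v'\in W$ with $v'_S=v_S$ and $|v'|\leq C|v_S|$.}
\end{equation}
Second, call a continuous $W$-valued local martingale $U$ a \emph{conformal martingale in $W$} if
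\[
d\langle U_p,U_l\rangle=0,\qquad d\langle U_p,\overline{U_l}\rangle=V_p\overline{V_l}\,dt
\]
for a progressively measurable $W$-valued process $V$. Each coordinate of $U$ is then a time-changed planar Brownian motion, and real functions $\theta$ of class $C^2$ have It\^o drift $\sum_{p,l}\partial_p\bar\partial_l\theta(U)V_p\overline{V_l}$; see \cite[Chapter V, \S2]{RY}.

The first lemma says that a conformal martingale cannot leave the origin if it must remain nearly critical for a function close to $\sum_p\nu_p\log u_p$. It is essential that the weights $\nu_p$ are positive, and that the estimate is uniform in them.

\begin{lemma}\label{lem:confine}
Let $W\subset\CC^G$ be a linear subspace and let $\eta>0$. There is $\epsilon>0$ with the following property. For $p\in G$ let $\nu_p\geq1$, and let $k_p:\DD\to\CC$ be a Borel function with
\begin{equation}\label{eq:area}
\operatorname{area}\{u\in\DD:|k_p(u)-1/u|>\epsilon\}\leq\epsilon .
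\end{equation}
Let $U$ be a conformal martingale in $W$ with $U(0)=0$, and let $\tau$ be a finite stopping time with $|U(t)|<1$ for $t<\tau$. Suppose that almost surely, for almost every $t<\tau$,
\begin{equation}\label{eq:nearcrit}
\Big|\sum_{p\in G}\nu_pk_p(U_p(t))v_p\Big|\leq\epsilon|v|\qquad\text{for all }v\in W.
\end{equation}
Then $\PP(|U(\tau)|=1)\leq\eta$.
\end{lemma}

\begin{proof}
Suppose that there is a sequence of counterexamples with $\epsilon\to0$. We omit its index, and all limits are taken along it. For a process $\xi$ write $\|\xi\|^2=\E\int_0^\tau|\xi|^2dt$.

We have $\|V_p\|^2=\E|U_p(\tau)|^2\leq1$. The Burkholder-Davis-Gundy inequality bounds $\E(\int_0^\tau|V|^2dt)^2$. Also, the expected occupation measure of $U_p$, in its own clock, is dominated by a multiple of the Green function $\log(1/|u|)\in L^2(\DD)$. By the Cauchy-Schwarz inequality, for every event $\mathcal B$ and every Borel set $E\subset\DD$,
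\begin{equation}\label{eq:occ}
\|\one_{\mathcal B}V\|^2\leq C\,\PP(\mathcal B)^{1/2},\qquad
\|\one_{\{U_p\in E\}}V_p\|^2\leq C\operatorname{area}(E)^{1/2}.
\end{equation}

\textbf{Step 1: a test function.}
Pass to a subsequence along which all $\|V_p\|$ converge and all ratios $\nu_p/\nu_l$ converge in $[0,\infty]$. The set $L=\{p:\lim\|V_p\|>0\}$ is nonempty, since $\PP(|U(\tau)|=1)>\eta$. Choose $p_*\in L$ such that $c_p=\lim\nu_p/\nu_{p_*}$ is finite for all $p\in L$, and put $L_+=\{p\in L:c_p>0\}$.

Let $T$ be maximal among the nonempty subsets of $L_+$ for which
\begin{equation}\label{eq:T}
\sup_{t\leq\tau}\,\min_{p\in T}|U_p(t)|\quad\text{does not tend to $0$ in probability.}
\end{equation}
Such subsets exist, as $\{p_*\}$ is one. Fix $\kappa$ with $\kappa c_p\geq2$ for all $p\in T$, and consider the $C^2$ function $\theta(u)=\prod_{p\in T}|u_p|^{2\kappa c_p}$. By It\^o's formula $\theta(U(t\wedge\tau))$ is a submartingale, and
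\begin{equation}\label{eq:ito}
\E\,\theta(U(\tau))=\kappa^2\,\E\int_0^\tau\theta(U)\Big|\sum_{p\in T}\frac{c_pV_p}{U_p}\Big|^2dt,
\end{equation}
where the integrand is $0$ when $\theta(U)=0$. We shall show that \eqref{eq:ito} tends to $0$. Doob's inequality then contradicts \eqref{eq:T}.

Fix $\delta\in(0,1)$, and let $\mathcal A$ be the random set of times $t<\tau$ at which $\min_{p\in T}|U_p|>\delta$. Since $\theta(U)\leq\min_{p\in T}|U_p|^4$, the times outside $\mathcal A$ contribute at most $C\delta^2$ to \eqref{eq:ito}.

\textbf{Step 2: exceptional coordinates.}
At time $t$ let $S=S(t)$ consist of
\begin{enumerate}[(a)]
\item all $p\notin L$;
\item all $p\in L_+\setminus T$;
\item the $p\in T$ with $|k_p(U_p)-1/U_p|>\epsilon$;
\item the $p\in L\setminus L_+$ with $|k_p(U_p)|>(\nu_{p_*}/\nu_p)^{1/2}$.
\end{enumerate}
We claim that
\begin{equation}\label{eq:exc}
\|\one_{\mathcal A}\one_{\{p\in S\}}V_p\|\to0\qquad\text{for every }p\in G.
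\end{equation}
In case (a) this follows from the definition of $L$. In cases (c) and (d) the condition $p\in S$ confines $U_p$ to a deterministic set whose area tends to $0$, by \eqref{eq:area} and because $\nu_{p_*}/\nu_p\to\infty$ in case (d). So \eqref{eq:occ} applies. In case (b), the maximality of $T$ gives numbers $\delta'\to0$ such that, outside an event of vanishing probability, $\min_{l\in T\cup\{p\}}|U_l|\leq\delta'$ at all times up to $\tau$. Once $\delta'<\delta$, this forces $|U_p|\leq\delta'$ on $\mathcal A$. The two bounds in \eqref{eq:occ} then give \eqref{eq:exc}.

\textbf{Step 3: use of \eqref{eq:nearcrit}.}
Take $t\in\mathcal A$ at which \eqref{eq:nearcrit} holds. By \eqref{eq:lift} there is $v'\in W$ with $v'_S=V_S$ and $|v'|\leq C|V_S|$. Apply \eqref{eq:nearcrit} to $v=V-v'$, which vanishes on $S$, and divide by $\nu_{p_*}\geq1$. For $p\in T\setminus S$ the coefficient of $v_p$ is $c_p/U_p+o(1)$. Every other $p\notin S$ lies in $L\setminus L_+$, and its coefficient has modulus at most $(\nu_p/\nu_{p_*})^{1/2}=o(1)$. These error bounds are deterministic for fixed $\delta$. Thus $|\sum_{p\in T}c_pv_p/U_p|\leq o(1)|V|$, and
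\[
\Big|\sum_{p\in T}\frac{c_pV_p}{U_p}\Big|\leq o(1)|V|+\frac C\delta\sum_{p\in G}\one_{\{p\in S\}}|V_p| .
\]
By \eqref{eq:exc}, the contribution of $\mathcal A$ to \eqref{eq:ito} tends to $0$. Hence $\limsup\E\,\theta(U(\tau))\leq C\delta^2$, with $C$ independent of $\delta$. Letting $\delta\to0$ finishes the proof.
\end{proof}

Suppose from now on that \eqref{eq:y} has a solution $\by^0$ which is not isolated. Multiplying the equation by $\prod_pM_p(y_p)$ defines a closed analytic subset of $\CC^K$ of positive dimension at $\by^0$. Cut it by generic hyperplanes through $\by^0$ until its dimension there is one, and take an irreducible component through $\by^0$. This is a closed irreducible analytic curve. Its normalization \cite{Chirka} is a connected Riemann surface $\Sigma$ with a proper nonconstant holomorphic map $\pi:\Sigma\to\CC^K$. In particular $\Sigma$ is not compact.

The function $\prod_pM_p(\pi_p)$ is not identically zero, so $\pi$ takes values in the solution set of \eqref{eq:y} outside a discrete set $\Sigma_0$. Therefore $\pi(\Sigma)\subset\bh+W$, where $W=\bJ\CC^K$. Each $v\in W$ can be written as $\bJ u$ with $|u|\leq C|v|$. By the symmetry of $\bJ$, every solution with $|\by|\leq R$, where $R\geq1$, satisfies
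\begin{equation}\label{eq:balance}
\Big|\sum_{p=1}^K\alpha_pg_p(y_p)v_p\Big|=|(\by-\bh,u)|\leq CR|v|\qquad\text{for all }v\in W.
\end{equation}

Give $\Sigma$ a smooth conformal metric. Let $B$ be Brownian motion on $\Sigma$, with law $\PP_\xi$ when started at $\xi$, and put
\[
Y=\pi(B),\qquad \tau_R=\inf\{t:|Y(t)|\geq R\}.
\]
The set $\{|\pi|<R\}$ is relatively compact in the connected non-compact surface $\Sigma$, so $\tau_R$ is almost surely finite. The process $Y$ stopped at $\tau_R$, minus its initial value, is a conformal martingale in $W$. It spends zero time at the points coming from $\Sigma_0$, so \eqref{eq:balance} holds at $Y(t)$ for almost every $t<\tau_R$.

Let $d_p(y)$ be the distance from $y\in\CC$ to the zeros of $M_p$. The next lemma shows that a coordinate which comes polynomially close to a zero is likely to stay close to it until $\tau_R$.

\begin{lemma}\label{lem:trap}
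For every nonempty $G\subset\{1,\dots,K\}$ and every $\eta>0$ there is $b>0$ such that the following holds for all large $R$. If $|\pi(\xi)|<R$ and $d_p(\pi_p(\xi))\leq R^{-b}$ for all $p\in G$, then
\[
\PP_\xi\Big(\sup_{t\leq\tau_R}|Y_G(t)-Y_G(0)|>\eta\Big)\leq\eta .
\]
\end{lemma}

\begin{proof}
We use downward induction on the size of $G$, for all $\eta$ at once. Note that $b$ can always be increased. Let $b'\geq1$ work for all sets strictly containing $G$, with $\eta/2$ in place of $\eta$. If there is no such set, take $b'=1$. Define
\[
\tau'=\inf\{t:d_l(Y_l(t))\leq R^{-b'}\text{ for some }l\notin G\},
\]
with $\inf\emptyset=\infty$. Let $D\geq1$ be the exponent of Lemma \ref{lem:scale}. By part (i) of that lemma, $|g_l(Y_l)|\leq2R^{D+b'}$ for $l\notin G$ and $t<\tau'\wedge\tau_R$. Let $W_G$ be the projection of $W$ to $\CC^G$. From \eqref{eq:lift} and \eqref{eq:balance} we get, for almost every such $t$,
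\begin{equation}\label{eq:group}
\Big|\sum_{p\in G}\alpha_pg_p(Y_p(t))v_p\Big|\leq CR^{D+b'}|v|\qquad\text{for all }v\in W_G.
\end{equation}

Take $\epsilon$ from Lemma \ref{lem:confine} for $W_G$ and $\eta/2$. Put $a=D+b'+1$, and take $b>a$ from Lemma \ref{lem:scale}(ii). For a starting point as in the statement, that lemma gives $r\in[R^{-b},R^{-a}]$ and numbers $n_p\geq1/2$ such that the functions
\[
k_p(u)=\frac r{n_p}\,g_p(Y_p(0)+ru),\qquad p\in G,
\]
set equal to $0$ at their poles, satisfy \eqref{eq:area}. Put $\nu_p=2\alpha_pn_p/\min_l\alpha_l\geq1$ and $U=(Y_G-Y_G(0))/r$. Let $\tau$ be the minimum of $\tau'$, $\tau_R$ and the first time at which $|U|=1$. By \eqref{eq:group}, the left side of \eqref{eq:nearcrit} is at most $CrR^{D+b'}|v|\leq CR^{-1}|v|$. So Lemma \ref{lem:confine} applies for large $R$, uniformly in $\xi$. With probability at least $1-\eta/2$,
\[
|Y_G(t)-Y_G(0)|<r\qquad\text{for all }t\leq\tau'\wedge\tau_R.
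\]

Suppose that this event occurs and that $\tau'<\tau_R$. At time $\tau'$ we have $d_p(Y_p)\leq2R^{-a}\leq R^{-b'}$ for all $p\in G$, and $d_l(Y_l)\leq R^{-b'}$ for some $l\notin G$. By the strong Markov property and the induction hypothesis for $G\cup\{l\}$, the conditional probability that $Y_G$ moves by more than $\eta/2$ during $[\tau',\tau_R]$ is at most $\eta/2$. Since $r\leq\eta/2$ for large $R$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main}]
Start $B$ at a point of $\pi^{-1}(\by^0)$. Let $\eta=1/(3K)$, let $b$ work in Lemma \ref{lem:trap} for all singletons, and fix an integer $n>3Kb$.

Fix $p$, and choose distinct zeros $z_1,\dots,z_n$ of $M_p$. For large $R$ the closed discs of radius $R^{-b}$ around them are disjoint, do not contain $y^0_p$, and lie in $\{|z|<R-1\}$. Let $q_R$ be the probability that a planar Brownian motion started at $y_p^0$ reaches the circle $|z|=R$ before any of these discs. The harmonic function $\sum_j\log|z-z_j|$ equals $n\log R+\mathcal O(1)$ on that circle, and $-b\log R+\mathcal O(1)$ on the boundaries of the discs. Optional stopping gives
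\[
q_R\,n\log R-(1-q_R)\,b\log R=\mathcal O(1),\qquad\text{so}\qquad q_R\to\frac b{n+b}<\frac1{3K}.
\]

If $|Y_p(\tau_R)|=R$, then either $Y_p$ reaches the circle before the discs, or it enters a disc before $\tau_R$ and afterwards moves by more than $\eta$. The first event has probability at most $q_R$, because $Y_p$ is a time-changed Brownian motion. The second has probability at most $\eta$, by the strong Markov property and Lemma \ref{lem:trap}. Thus $\PP(|Y_p(\tau_R)|=R)<1/K$ for every $p$ when $R$ is large. This is impossible, since $\max_p|Y_p(\tau_R)|=R$ almost surely.
\end{proof}

We can now prove Theorem \ref{thm:finite}. By Lemma \ref{lem:zeros}, Proposition \ref{prop:main} applies to the Laplace transforms of the priors. The continuous maps $\bx\mapsto\bh+\bJ\ba\bx$ and $\by\mapsto\mathbf g(\by)$ are inverse bijections between the solutions of \eqref{eq:MFE} and those of \eqref{eq:y}. Hence the solutions of \eqref{eq:MFE} are isolated. The real ones form a closed subset of $[-1,1]^K$, so they are finite in number. Near a phase, the complex critical points of $f$ solve \eqref{eq:MFE}, so the Milnor number is finite.

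Finally, a real solution is an isolated zero of a holomorphic map from an open subset of $\CC^K$ to $\CC^K$, and so has finite multiplicity. By Rouch\'e's theorem in several variables, this multiplicity bounds the number of nearby solutions for nearby parameters. By compactness of $[-1,1]^K$ there are no other real solutions for such parameters. The number of real solutions is therefore locally bounded in $(\ba,\bJ,\bh)$. \qed

\begin{rem}\label{rem:unbounded}
The solutions of \eqref{eq:MFE} are also isolated for unbounded spins, provided that each $\rho_p$ has sub-Gaussian tails and is neither a point mass nor a polynomial times a Gaussian density. This follows in the same way from Proposition \ref{prop:main} and Lemma \ref{lem:zeros}.
\end{rem}

\subsection{Proof of Theorem \ref{thm:class}}
The condition is necessary by Theorem \ref{thm:finite}. Conversely, let $P_1,\dots,P_n$ be analytic minima with finite Milnor number. After adding squares we may assume that they are all germs at $0\in\R^d$. The origin is an isolated zero of each $P_i$, since zeros are critical points.

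Choose an integer $s$ with two properties. First, $P_i(w)\geq c|w|^s$ near $0$ for some $c>0$, which holds for large $s$ by the \L ojasiewicz inequality. Second, every real analytic germ with the same Taylor polynomial of order $s$ as $P_i$ is obtained from $P_i$ by an analytic change of coordinates. By Tougeron's finite determinacy theorem \cite[\S6.3]{AGV1}, this holds for large $s$ because the Milnor number is finite.

Pick distinct points $w^1,\dots,w^n\in\R^d$. Let $F$ be a smooth function which equals $P_i(w-w^i)$ near $w^i$, is positive away from these points, and equals $|w|^2$ outside a compact set. Here $|\cdot|$ is the Euclidean norm. Write $\phi$ and $I$ for the functions associated with $\rho$. Lemma \ref{lem:jets} provides a sequence of functions of the form
\begin{equation}\label{eq:class}
\Phi(w)=q(w)-\sum_{p}a_p\,\phi\big((\ell_p,w)+t_p\big),
\end{equation}
where $q$ is a polynomial of degree at most $2$, the sum is finite, $a_p$ is a positive rational, $\ell_p\in\R^d$ and $t_p\in\R$. They converge to $F$ locally uniformly with all derivatives, they satisfy $\Phi\geq F-o(1)(1+|w|^2)$, and they agree with $F$ to order $s$ at each $w^i$.

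On a small fixed ball around $w^i$ we have $\Phi\geq c|w-w^i|^s-o(1)|w-w^i|^{s+1}$. Outside these balls $F\geq c'(1+|w|^2)$ for some $c'>0$. So a late term $\Phi$ of the sequence is nonnegative, vanishes exactly at the $w^i$, has the type of $P_i$ at $w^i$, and grows quadratically. Since $\phi$ grows at most linearly, the quadratic part of $q$ is positive definite.

By repeating terms we can make all the $a_p$ equal. Let $K$ be the number of terms. After multiplying by a positive constant, making an affine change of $w$ and adding a constant, we obtain
\[
\widetilde\Phi(w)=\frac12|w|^2-\frac1K\sum_{p=1}^K\phi(y_p),\qquad y_p=(\ell_p,w)+h_p,
\]
for new vectors $\ell_p$ and numbers $h_p$. Consider the model with these fields, with $\alpha_p=1/K$ and with $J_{pl}=(\ell_p,\ell_l)$. Expanding the square gives the identity
\begin{equation}\label{eq:duality}
-f(\bx)+\frac12\Big|w-\frac1K\sum_{p=1}^Kx_p\ell_p\Big|^2
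=\widetilde\Phi(w)+\frac1K\sum_{p=1}^K\big[I(x_p)-x_py_p+\phi(y_p)\big].
\end{equation}
Each bracket is nonnegative and vanishes only at $x_p=\phi'(y_p)$. Hence the global minimizers $(\bx,w)$ of \eqref{eq:duality} correspond bijectively to the phases, and also to the global minimizers of $\widetilde\Phi$.

Near such a point, each bracket is $(x_p-\phi'(y_p))^2$ times a positive analytic function. It is thus the square of an analytic coordinate which can replace $x_p$. The right side of \eqref{eq:duality} is therefore $\widetilde\Phi$ plus a sum of squares of new variables, while the left side is $-f$ plus such a sum. So the phases have the types of $P_1,\dots,P_n$. \qed

\subsection{Proof of Theorem \ref{thm:limit}}
Put $\bar m_p=N_pm_p/(\alpha_pN)=m_p+\mathcal O(1/N)$, so that
\[
-H_N=\frac N2(\bar\bmm,\Delta\bar\bmm)+N(\tilde\bh,\bar\bmm).
\]
Fix $i$ and let $F=f^*-f$. Partition $\R^K$ into half-open cubes of side $N^{-3/4}$. For a cube $Q$ within distance $N^{-3/4}$ of $A_i$, let $Z_N(Q)$ be the contribution of $\{\bar\bmm\in Q\}$ to $Z_N$.

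For $\bx\in Q$ put $y_p=I_p'(x_p)$. Let $\PP_\bx$ be the product measure under which the spins of species $p$ have law $e^{y_ps-\phi_p(y_p)}\rho_p(ds)$. A change of measure gives
\[
Z_N(Q)=e^{Nf(\bx)+\sum_p\delta_{N,p}\phi_p(y_p)}\,
\E_\bx\Big[e^{N(\nabla f(\bx),\bar\bmm-\bx)+\frac N2(\bar\bmm-\bx,\Delta(\bar\bmm-\bx))}\one_{\{\bar\bmm\in Q\}}\Big].
\]
Since $F$ is smooth and nonnegative on $\mathcal D$, we have $|\nabla F|^2\leq CF$ on a neighborhood of $A_i$. The exponent inside the expectation is therefore $\mathcal O(N^{-1/4}(1+NF(\bx)))$.

Under $\PP_\bx$ the $\bar m_p$ are independent with means $x_p+\mathcal O(1/N)$, and the side of $Q$ is of order $N^{-1/4}$ standard deviations. The Berry-Esseen theorem has error $\mathcal O(N^{-1/2})$, so uniformly in $Q$ and $\bx$,
\[
\PP_\bx(\bar\bmm\in Q)=(1+o(1))\,N^{K/2}\operatorname{vol}(Q)\prod_{p=1}^K\Big(\frac{\alpha_p}{2\pi\phi_p''(y_p)}\Big)^{1/2}.
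\]
Let $\kappa_N(\bx)$ be the last product multiplied by $\exp\sum_p\delta_{N,p}\phi_p(y_p)$. The functions $\log\kappa_N$ are uniformly bounded and equicontinuous near $A_i$. Averaging over $\bx\in Q$, we find
\begin{equation}\label{eq:cube}
Z_N(Q)=(1+o(1))\,N^{K/2}e^{Nf^*}\int_Q\kappa_N(\bx)\,e^{-NF(\bx)(1+\mathcal O(N^{-1/4}))}\,d\bx .
\end{equation}

The bound $F(\bx)\leq C|\bx-\bmu^i|^2$ gives $\int_{A_i}e^{-NF}\geq cN^{-K/2}$. So the region $NF>\log^2N$ is negligible when \eqref{eq:cube} is summed over $Q$. The remaining region shrinks to $\bmu^i$, which is the only zero of $F$ near $A_i$. On it the integrand is $(1+o(1))\kappa_N(\bmu^i)e^{-NF}$. Consequently
\begin{equation}\label{eq:restricted}
Z_N\,\mathcal G_N(\bmm_N\in A_i)\sim\kappa_N(\bmu^i)\,e^{Nf^*}N^{K/2}\int_{A_i}e^{-NF}d\bx .
\end{equation}
For the same reason, the conditional law of the cube containing $\bar\bmm$ and the law of the cube containing $\mathbf X_N^i$ have total variation distance $o(1)$. This gives a coupling with $|\bmm_N-\mathbf X_N^i|\leq CN^{-3/4}$ with probability tending to one.

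We now use a classical consequence of resolution of singularities (\cite[Chapter 7]{AGV2}; see also \cite{Lin}). If $F\geq0$ is analytic near a closed ball and vanishes only at its center, then the integral of $e^{-NF}$ over the ball is asymptotic to $CN^{-\lambda}(\log N)^b$, with $C>0$, $\lambda$ rational and $b$ a nonnegative integer. Put $a_i=K/2-\lambda$ and $b_i=b$. The lower bound above shows that $a_i\geq0$. The order of growth of $N^{K/2}\int e^{-NF}$, where $K$ is the number of variables, is unchanged by each operation in Definition \ref{def:type}. Hence $(a_i,b_i)$ depends only on the type.

The complement of $\bigcup_iA_i$ has exponentially small probability. Summing \eqref{eq:restricted} over the finitely many phases completes the proof. \qed

\section{Conclusion}\label{sec:concl}

Finitely many species of bounded scalar spins with pair interactions cannot produce a continuum of phases, or even a complex curve of solutions of the mean-field equations. Subject to this restriction they produce every type of minimum. In the multispecies theory the list $w^{2k}$ of Ellis and Newman is thus replaced by the analytic minima with finite Milnor number.

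Several questions remain. Our proofs give no explicit bound on the number of phases, nor on the number of species needed to realize a given type. The symmetry of $\bJ$ enters through \eqref{eq:balance}. Remark \ref{rem:invertible} does not need it, but we do not know whether Theorem \ref{thm:finite} has an analogue for general priors and singular non-symmetric matrices, which arise in non-equilibrium dynamics. We also do not know whether it extends, for general priors, to Hamiltonians that are polynomials of higher degree in the magnetizations.

\appendix
\section{Technical tools}

\begin{lemma}\label{lem:zeros}
Let $\rho$ be a probability measure on $\R$ with $\int e^{cs^2}\rho(ds)<\infty$ for some $c>0$. Its Laplace transform $M$ is entire of order at most $2$. It has infinitely many zeros unless $\rho$ is a point mass or a polynomial times a Gaussian density. In particular it has infinitely many zeros for every prior.
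\end{lemma}

\begin{proof}
The first claim follows from $|sy|\leq cs^2+|y|^2/(4c)$. If $M$ has finitely many zeros, Hadamard's theorem gives $M(y)=P(y)e^{ay^2+by}$ for a polynomial $P$. The numbers $a$ and $b$ are real, because $M'/M$ is real on $\R$. The characteristic function $M(it)$ is bounded, so either $a>0$, or $a=0$ and $P$ is constant. Fourier inversion gives the two exceptional families.
\end{proof}

The next lemma finds a scale at which the zeros near each of several given points look like a single multiple zero.

\begin{lemma}\label{lem:scale}
Let $M_p$ and $g_p$ be as in Proposition \ref{prop:main}, and let $d_p$ be the distance to the zeros of $M_p$. There is $D\geq1$ with the following properties.
\begin{enumerate}[(i)]
\item For large $R$ and $|y|\leq2R$, we have $|g_p(y)|\leq R^D(1+1/d_p(y))$.
\item Given $\epsilon>0$ and $a\geq D+1$, there is $b>a$ such that the following holds for large $R$. If $G\subset\{1,\dots,K\}$, and $|y_p|\leq R$ and $d_p(y_p)\leq R^{-b}$ for $p\in G$, then there are $r\in[R^{-b},R^{-a}]$ and $n_p\geq1/2$ such that $k_p(u)=rg_p(y_p+ru)/n_p$ satisfies \eqref{eq:area} for every $p\in G$.
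\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathcal Z_p$ be the list of the zeros of $M_p$ in $|z|\leq4R$, with multiplicity. Since $M_p$ has finite order, Jensen's formula and Landau's lemma \cite[\S3.9, Lemma $\alpha$]{Tit}, applied on the disc of radius $8R$, give $D\geq1$ such that, for large $R$,
\begin{equation}\label{eq:landau}
\#\mathcal Z_p\leq R^D,\qquad\Big|g_p(y)-\sum_{z\in\mathcal Z_p}\frac1{y-z}\Big|\leq R^D\quad\text{for }|y|\leq2R.
\end{equation}
This proves (i). For (ii), write $\zeta=(z-y_p)/r$ and define
\[
n_p(r)=\sum_{z\in\mathcal Z_p}\frac1{1+|\zeta|^{1/2}}.
\]
For $r\geq R^{-b}$ at least one term has $|\zeta|\leq1$, so $1/2\leq n_p(r)\leq R^D$. Moreover
\[
rn_p'(r)=\frac12\sum_{z\in\mathcal Z_p}\frac{|\zeta|^{1/2}}{(1+|\zeta|^{1/2})^2}\geq\frac18\sum_{z\in\mathcal Z_p}\min\{|\zeta|^{1/2},|\zeta|^{-1/2}\}.
\]
For $|\zeta|\leq1$ the $L^1(\DD)$ norm of $(u-\zeta)^{-1}-u^{-1}$ is at most $C|\zeta|\log(2/|\zeta|)$. For $|\zeta|\geq1$ that of $(u-\zeta)^{-1}$ is at most $C/|\zeta|$. In both cases
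\[
\Big\|\frac1{u-\zeta}-\frac1{(1+|\zeta|^{1/2})\,u}\Big\|_{L^1(\DD)}\leq C\min\{|\zeta|^{1/2},|\zeta|^{-1/2}\}.
\]
Summing over $z$ and using \eqref{eq:landau}, we get for $R^{-b}\leq r\leq R^{-a}$
\begin{equation}\label{eq:L1}
\Big\|\frac{r\,g_p(y_p+ru)}{n_p(r)}-\frac1u\Big\|_{L^1(\DD)}\leq C\Big(\frac{rn_p'(r)}{n_p(r)}+\frac1R\Big),
\end{equation}
with an absolute constant $C$. On the other hand,
\[
\int_{R^{-b}}^{R^{-a}}\sum_{p\in G}\frac{rn_p'(r)}{n_p(r)}\,\frac{dr}r\leq K\log(2R^D)\leq K(D+1)\log R .
\]
So the sum is at most $K(D+1)/(b-a)$ for some $r$ in this interval. If $b$ and then $R$ are large, \eqref{eq:L1} is at most $\epsilon^2$ at this $r$ for every $p\in G$. Markov's inequality gives \eqref{eq:area}.
\end{proof}

\section{Approximation lemmas}

Fix a prior $\rho$, with log-Laplace transform $\phi$, and let $\mathcal M$ be the set of functions on $\R^d$ of the form \eqref{eq:class}. We say that smooth functions $\Phi_j$ tend to $F$ \emph{from above} if they converge to $F$ locally uniformly with all derivatives, and $\Phi_j\geq F-\epsilon_j(1+|w|^2)$ on $\R^d$ with $\epsilon_j\to0$.

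The function $\phi$ is $1$-Lipschitz, so $\psi=\phi''>0$ is integrable. Its derivatives are cumulants of a variable in $[-1,1]$ with variance $\psi$, and hence $|\psi^{(k)}|\leq C_k\psi$. Put $\hat\psi(\omega)=\int e^{i\omega t}\psi(t)dt$. Since $\hat\psi(0)>0$, we can fix $\omega>0$ with $\hat\psi(\omega)\neq0$.

\begin{lemma}\label{lem:dense}
Every smooth $F$ on $\R^d$ with $F\leq C(1+|w|^2)$ is a limit from above of elements of $\mathcal M$.
\end{lemma}

\begin{proof}
Let $\overline{\mathcal M}$ be the set of such limits. It is closed under sums, and under limits from above by a diagonal argument. Elements of $\mathcal M$ are $\mathcal O(1+|w|^2)$, so approximation by rationals shows that $\overline{\mathcal M}$ is closed under multiplication by positive reals. By Riemann sums it contains $-\int_{-T}^T\chi(t)\phi((\ell,w)+t)dt$ for every continuous $\chi\geq0$.

Given $\vartheta\in\R$, we can choose $\vartheta'$ so that $\chi(t)=1+\cos(\omega t+\vartheta')$ satisfies
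\[
\int_\R\chi(t)\psi(u+t)\,dt=\hat\psi(0)+|\hat\psi(\omega)|\cos(\omega u+\vartheta).
\]
Consider
\[
E_T(u)=\frac{\hat\psi(0)}2u^2+L_T(u)-\int_{-T}^T\chi(t)\phi(u+t)\,dt-\frac{|\hat\psi(\omega)|}{\omega^2}\cos(\omega u+\vartheta),
\]
where the affine function $L_T$ is chosen so that $E_T(0)=E_T'(0)=0$. Then
\[
E_T''(u)=\int_{|t|>T}\chi(t)\psi(u+t)\,dt\geq0.
\]
So $E_T\geq0$, and $E_T\to0$ locally uniformly with all derivatives as $T\to\infty$. Taking $u=(\ell,w)/\omega$ shows that $\cos((\ell,w)+\vartheta)\in\overline{\mathcal M}$ for all $\ell$ and $\vartheta$.

It follows that $\overline{\mathcal M}$ contains all real trigonometric polynomials, and hence all smooth periodic functions. Letting the period tend to infinity, it contains all smooth functions with compact support. Finally let $q=C(1+|w|^2)\geq F$, and let $0\leq\chi_j\leq1$ be a smooth compactly supported function equal to $1$ on the ball of radius $j$. The functions $q+\chi_j(F-q)$ lie in $\overline{\mathcal M}$ and tend to $F$ from above.
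\end{proof}

\begin{lemma}\label{lem:jets}
Let $F$ be as in Lemma \ref{lem:dense}, let $w^1,\dots,w^n$ be distinct points and let $s\geq0$ be an integer. The approximating sequence can be chosen so that each term has the same Taylor polynomial of order $s$ as $F$ at every $w^i$.
\end{lemma}

\begin{proof}
Let $\mathcal T$ send a function to the list of these Taylor polynomials, and let $\mathcal E$ be the finite-dimensional space of such lists. We claim that the vectors $\mathcal T[\phi'((\ell,\cdot)+t)]$ span $\mathcal E$. A linear form on $\mathcal E$ is a distribution with finite support. If it annihilates all $\phi'((\ell,\cdot)+t)$, differentiate in $t$ and integrate against $e^{i\omega t}$. This shows that it annihilates $\hat\psi(\omega)e^{-i\omega(\ell,\cdot)}$ for every $\ell$, so it is zero.

Choose pairs $(\ell_k,t_k)$ giving a basis of $\mathcal E$, and put
\[
\Psi_{\mathbf u}(w)=\sum_k\phi\big((\ell_k,w)+t_k+u_k\big).
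\]
The map $\mathbf u\mapsto\mathcal T\Psi_{\mathbf u}$ is a local diffeomorphism at $0$. By Lemma \ref{lem:dense} there are $\Phi_j\in\mathcal M$ tending to $F+\Psi_0$ from above. For large $j$ we can solve $\mathcal T\Psi_{\mathbf u_j}=\mathcal T(\Phi_j-F)$ with $\mathbf u_j\to0$. The functions $\Phi_j-\Psi_{\mathbf u_j}$ belong to $\mathcal M$ and have the required Taylor polynomials. They tend to $F$ from above because $\phi$ is Lipschitz.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AR} C.~Am\'endola and J.~I. Rodriguez. A ridgeline correspondence criterion: the number of modes of a Gaussian mixture is finite. arXiv:2608.28558, 2026.

\bibitem{AGV1} V.~I. Arnold, S.~M. Gusein-Zade and A.~N. Varchenko. \emph{Singularities of Differentiable Maps, Volume I}. Birkh\"auser, 1985.

\bibitem{AGV2} V.~I. Arnold, S.~M. Gusein-Zade and A.~N. Varchenko. \emph{Singularities of Differentiable Maps, Volume II}. Birkh\"auser, 1988.

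\bibitem{Ax} J.~Ax. On Schanuel's conjectures. \emph{Ann. of Math.}, 93:252--268, 1971.

\bibitem{BEN} A.~Bovier, A.~C.~D. van Enter and B.~Niederhauser. Stochastic symmetry-breaking in a Gaussian Hopfield model. \emph{J. Stat. Phys.}, 95:181--213, 1999.

\bibitem{CMO} F.~Camilli, E.~Mingione and G.~Osabutey. Limit theorems for the non-convex multispecies Curie-Weiss model. arXiv:2502.20155, 2025.

\bibitem{Chirka} E.~M. Chirka. \emph{Complex Analytic Sets}. Kluwer, 1989.

\bibitem{Davis} B.~Davis. Picard's theorem and Brownian motion. \emph{Trans. Amer. Math. Soc.}, 213:353--362, 1975.

\bibitem{DZ} A.~Dembo and O.~Zeitouni. \emph{Large Deviations Techniques and Applications}. Springer, 2010.

\bibitem{EN} R.~S. Ellis and C.~M. Newman. Limit theorems for sums of dependent random variables occurring in statistical mechanics. \emph{Z. Wahrsch. Verw. Gebiete}, 44:117--139, 1978.

\bibitem{ENR} R.~S. Ellis, C.~M. Newman and J.~S. Rosen. Limit theorems for sums of dependent random variables occurring in statistical mechanics II. \emph{Z. Wahrsch. Verw. Gebiete}, 51:153--169, 1980.

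\bibitem{FC} M.~Fedele and P.~Contucci. Scaling limits for multi-species statistical mechanics mean-field models. \emph{J. Stat. Phys.}, 144:1186--1205, 2011. arXiv:1011.3216.

\bibitem{Fun} K.~Funahashi. On the approximate realization of continuous mappings by neural networks. \emph{Neural Networks}, 2:183--192, 1989.

\bibitem{GC} I.~Gallo and P.~Contucci. Bipartite mean field spin systems. Existence and solution. \emph{Math. Phys. Electron. J.}, 14, Paper 1, 2008.

\bibitem{GT} G.~Genovese and D.~Tantari. Non-convex multipartite ferromagnets. \emph{J. Stat. Phys.}, 163:492--513, 2016.

\bibitem{KT} W.~Kirsch and G.~Toth. Limit theorems for multi-group Curie-Weiss models via the method of moments. \emph{Math. Phys. Anal. Geom.}, 25(4), 2022.

\bibitem{KLSS} H.~Kn\"opfel, M.~L\"owe, K.~Schubert and A.~Sinulis. Fluctuation results for general block spin Ising models. \emph{J. Stat. Phys.}, 178:1175--1200, 2020.

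\bibitem{Lin} S.~Lin. Ideal-theoretic strategies for asymptotic approximation of marginal likelihood integrals. arXiv:1003.5338, 2010.

\bibitem{LS} M.~L\"owe and K.~Schubert. Fluctuations for block spin Ising models. \emph{Electron. Commun. Probab.}, 23, 2018.

\bibitem{Okuno} A.~Okuno. Unconditional finiteness of the number of critical points of Gaussian mixture densities. arXiv:2608.30334, 2026.

\bibitem{OT} P.~Orlik and H.~Terao. The number of critical points of a product of powers of linear functions. \emph{Invent. Math.}, 120:1--14, 1995.

\bibitem{Pin} A.~Pinkus. Approximation theory of the MLP model in neural networks. \emph{Acta Numerica}, 8:143--195, 1999.

\bibitem{RY} D.~Revuz and M.~Yor. \emph{Continuous Martingales and Brownian Motion}. Third edition, Springer, 1999.

\bibitem{Tit} E.~C. Titchmarsh. \emph{The Theory of the Riemann Zeta-Function}. Second edition, Oxford University Press, 1986.

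\bibitem{Var} A.~Varchenko. Critical points of the product of powers of linear functions and families of bases of singular vectors. \emph{Compositio Math.}, 97:385--401, 1995.

\bibitem{Wang} H.~Wang. On finite Gaussian mixtures: finiteness of the number of modes and an application to NPMLE. arXiv:2608.16675, 2026.

\bibitem{Wat} Y.~Watanabe. Binary belief propagation fixed points: finiteness, rigidity, and topological complexity. arXiv:2611.11713, 2026.

\end{thebibliography}
\end{document}
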